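\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newenvironment{pf}{\par\noindent{Proof\quad}}{\hfill$\Box$\bigskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{{\bf R}}
\newcommand{\C}{{\bf C}}
\newcommand{\E}{{\rm E}}
\newcommand{\ii}{{\rm i}}
\newcommand{\N}{{\cal N}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\begin{center}
{\LARGE\bf Second Order Asymptotic Theory of the Quantum Cram\'er-Rao Type Bound\par}
\vskip 1em
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Hayashi and Matsumoto expressed the precision of collective measurements as a limit of $n$-sample bounds, and this limit is now known to be the Holevo bound. We determine the speed of convergence for every finite dimensional model of full rank. The difference is of exact order $n^{-1/2}$, $n^{-2/3}$ or $n^{-1}$, or it is smaller than every power of $n$. Commutation relations of single-sample operators decide which. The coefficient of $n^{-1/2}$ is obtained in single letter form for all models, and that of $n^{-1}$ for almost all models. For full tomography both are evaluated in every dimension.
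\end{abstract}

\section{Introduction}

A joint measurement of several samples of an unknown state can be more informative than any sequence of measurements of single samples. An apparatus, however, handles only a limited number of samples at a time, and one would like to know what this limitation costs.

Hayashi and Matsumoto \cite{HM}, developing work of Nagaoka \cite{Nag}, gave the question a precise form. Let $C^n_\theta(G)$ be the least mean square error, with weight $G$, of a locally unbiased estimator on $n$ samples. They showed, under regularity conditions, that $nC^n_\theta(G)$ is the leading coefficient of the best error when the samples are measured adaptively in groups of $n$. They called its lower limit the quantum Cram\'er-Rao type bound. The limit was later identified with the Holevo bound $C^H_\theta(G)$ \cite{Hol,HM08,KG,YFG,YCH}. The cost of the limitation is therefore
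\[
\Delta_n:=nC^n_\theta(G)-C^H_\theta(G).
\]

For fixed $n$, $\Delta_n$ is given by a conic program \cite{HO,ZH}. At full rank it is positive for all $n$ unless $\Delta_1=0$ \cite{CSLA,Li}. Expansions for covariant estimation of a qubit appear in \cite{HM08}. The closest work is that of Aziz, Smerzi and Wang \cite{ASW}. They treat {\it compatible} models of full rank, those whose Holevo bound equals Helstrom's bound, and prove that $\Delta_n$ is zero or of order $n^{-1/2}$ or $n^{-1}$. They find the coefficient when all the optimal observables commute with the state, and in a weak splitting limit around that case. They also report results of Chen \cite{Chen} on measurements with prescribed means, including a qubit example with exponential decay. Compatibility is an exceptional property when there are two or more parameters. For the family of all states it holds only at the maximally mixed state.

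In this manuscript compatibility is not assumed. Theorem \ref{main} divides all models of full rank into four types, with $\Delta_n$ of order $n^{-1/2}$, $n^{-2/3}$, $n^{-1}$ and $n^{-\infty}$, and it gives $\lim\sqrt n\Delta_n$ for every model. The exponent $2/3$, which compatible models never show, already occurs for a qutrit. Theorem \ref{ach} gives $\lim n\Delta_n$ under conditions which we prove to hold for almost all models. For instance, for tomography with squared Hilbert-Schmidt error, at a state with eigenvalues $\lambda_1>\dots>\lambda_d>0$,
\begin{equation}\label{tomo}
\lim_{n\to\infty} n\Delta_n=2\sum_{a<b}\frac{\lambda_a}{\omega_{ab}}
+2\sum_{a<b<c}\frac{\lambda_a}{\omega_{ab}+\omega_{bc}},\qquad
\omega_{ab}:=\frac{\lambda_a}{\lambda_b}(\lambda_a-\lambda_b).
\end{equation}
We do not determine the coefficient of $n^{-2/3}$, nor that of $n^{-1}$ for the exceptional models, and states of deficient rank are not treated.

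Several of our tools have precedents. Oscillator pointers go back to \cite{AK} and are applied to the Holevo bound in \cite{Ts}. The double coupling which cancels the noise of a pointer is Ozawa's \cite{Oz}. Both are used in \cite{ASW}, together with a commutator identity for the errors and, in the weak splitting limit, a least squares problem. A preliminary measurement of the commutators is used in \cite{Chen,ASW}. The new difficulty is that an incompatible model requires measurement noise of order one, so that $\Delta_n$ controls only some complex combinations of the errors. The lower bounds must be drawn from these combinations alone, and the estimators must place their noise in the other ones.

\section{Preliminaries}

We fix a point $\theta\in\R^m$ of a model on ${\cal H}=\C^d$. We assume that $\rho:=\rho_\theta>0$, that $\partial_1\rho,\dots,\partial_m\rho$ are linearly independent, and that $G>0$. A linear change of the parameter makes $G=I$. An estimator is locally unbiased if $\E_\theta\hat\theta=\theta$ and $\partial_k\E_\theta\hat\theta^i=\delta^i_k$ at this point.

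We put $\epsilon:=n^{-1/2}$ and $\av A:=\tr\rho A$. Positive constants $c,C$ may depend on the model but not on $n$. Inner products are linear in the second argument. For a tuple $z=(z_1,\dots,z_m)$ and $w\in\C^m$ we write $z_w:=\sum w_iz_i$, and we identify an index with its coordinate vector.

\subsection{The Holevo bound and its multiplier}

With $\Omega_{ij}:=\av{[X_i,X_j]}/2\ii$, the Holevo bound is
\[
C^H:=\min\Big\{\sum_i\av{X_i^2}+\|\Omega\|_1\ \Big|\ X_i=X_i^*,\ \tr X_i\partial_k\rho=\delta_{ik}\Big\}.
\]
The objective is the maximum of $\sum Q_{ij}\av{X_iX_j}$ over the matrices $Q=I+\ii B\ge0$ with $B$ real antisymmetric. Each of these forms is positive definite on Hermitian tuples, because $\rho>0$. Hence the minimizer is unique and has $\av{X_i}=0$. From now on $X$ and $\Omega$ refer to it. By the minimax theorem there is a $Q=I+\ii B\ge 0$, called a {\it multiplier}, such that $\Tr B\Omega=\|\Omega\|_1$ and
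\begin{equation}\label{stat}
D_j:=\frac12(\rho X_j+X_j\rho)+\frac\ii2\sum_iB_{ij}[\rho,X_i]\in{\rm span}_\R\{\partial_k\rho\}.
\end{equation}
Let $W$ be the range of $Q^T$. For a tuple $z$ of vectors put
\[
\|z\|_Q^2:=\sum_{i,j}Q_{ij}\av{z_i,z_j}=\sum_a\|z_{w_a}\|^2,
\]
where $\{w_a\}$ is a basis of $W$ with $Q^T=\sum w_aw_a^*$. Every real $u$ equals $w+\bar w$ with $w=Q^Tu/2\in W$.

Let $L_\Omega\subset\R^m$ be the kernel of $\Omega$, let $L^+$ be the positive spectral subspace of $\ii\Omega$, and put $L:=\C L_\Omega\oplus L^+$ and $s:=\dim L^+$. Then $\av{[X_v,X_w]}=0$ for $v,w\in L$. Choose $\nu_i\in\C^s$ with Gram matrix $|\Omega|-\ii\Omega$, so that $\nu_w=0$ exactly when $w\in L$. Since $\|\nu\|_Q^2=\|\Omega\|_1-\Tr B\Omega=0$, we have $W\subset L$. Thus $Q^T$ vanishes on $L^\perp=\overline{L^+}$, and $B=\ii$ on $L^+$. It follows that
\begin{equation}\label{WL}
L^+\subset W\subset L,\qquad BL_\Omega\subset L_\Omega,\qquad B\Omega=|\Omega|.
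\end{equation}

Let $L_\rho:=\{u\in\R^m\,|\,[\rho,X_u]=0\}$. Rotate the coordinates so that $L_\rho$ is spanned by coordinate axes, and write $Q$ in blocks according to $L_\rho\oplus L_\rho^\perp$. With the generalized inverse $Q_{11}^+$, put
\[
M:=-Q_{11}^+Q_{10},\qquad R:=Q_{00}-Q_{01}Q_{11}^+Q_{10}\ge0 .
\]
Adding to $B$ a real antisymmetric matrix $b$ supported on $L_\rho$ changes neither $D_j$ nor $\Tr B\Omega$, and
\begin{equation}\label{Rb}
Q+\ii b\ge0\quad\mbox{if}\quad R+\ii b\ge0 .
\end{equation}
So we may choose the multiplier with $R$ real, and we do so until the end of Section \ref{order}. Completing the square gives $Q\ge R\oplus0$ and
\begin{equation}\label{schur}
\|z\|_Q^2=\sum_{u,v}R_{uv}\av{z_u,z_v}\quad\mbox{if}\quad z_j=\sum_uM_{ju}z_u\ \mbox{ for all }j\perp L_\rho .
\end{equation}
Sums over $u,v$ always run over the axes of $L_\rho$. If $L_R$ denotes the real range of $R$, then $L_R\subset W$ and
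\[
L_R\subset L_\rho\subset L_\Omega\subset L .
\]

For $u,v\in L_\rho$, the matrix $K_{uv}:=[X_u,X_v]/2\ii$ is Hermitian, has mean zero and commutes with $\rho$. Let $\xi$ be the real antisymmetric Gaussian matrix with mean zero and $\E\,\xi_{uv}\xi_{u'v'}=\av{K_{uv}K_{u'v'}}$. We define
\begin{equation}\label{kappa}
\kappa:=\E f(\xi),\qquad f(\xi):=\|R^{1/2}\xi R^{1/2}\|_1 .
\end{equation}

\subsection{The excess error as a norm}

Regard $\sqrt\rho$ as a unit vector in the Hilbert-Schmidt space. Then $\psi:=\sqrt\rho^{\otimes n}$ purifies $\rho^{\otimes n}$. Operators on the samples act by left multiplication. Right multiplications act on the purifying system, and we call them {\it reference operators}. Let $F(A)$ and $F'(A)$ be the left and the right multiplication by $\epsilon\sum_{k=1}^n(A-\av A)^{(k)}$. We have
\[
[F(A),F(A')]=\av{[A,A']}+\epsilon F([A,A']).
\]
The reference operator $X'_w:=F'(\rho^{-1/2}X_w\rho^{1/2})$ satisfies $X'_w\psi=F(X_w)\psi$.

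By Naimark's theorem, $\sqrt n(\hat\theta-\theta)$ is the outcome of strongly commuting self-adjoint operators $Y_i$, measured after an isometry $J$ on ${\cal H}^{\otimes n}$. We call $(J,Y)$ a {\it readout}, assume finite second moments, and write $\psi$ also for $J\psi$. Put
\[
T_w:=Y_w-X'_w,\qquad r_w:=T_w\psi,\qquad\delta:=\|r\|_Q .
\]
Since $Y$ commutes with the reference operators,
\begin{equation}\label{TT}
[T_v,T_w]=-\epsilon F'(\rho^{-1/2}[X_v,X_w]\rho^{1/2})\qquad(v,w\in L),
\end{equation}
and, for every reference operator $S$,
\begin{equation}\label{ell}
\ell_w(S):=\av{\psi,Sr_w}=\av{r_{\bar w},S\psi}.
\end{equation}
With $\hat S_k:=F'(\rho^{-1/2}\partial_k\rho\,\rho^{-1/2})$ we have $\ell_i(\hat S_k)=\partial_k\E_\theta\hat\theta^i-\delta^i_k$.

\begin{lem}\label{excess}
{\rm (i)} If all $\ell_i(\hat S_k)$ vanish, then $\sum_i\|Y_i\psi\|^2=C^H+\delta^2$.

\noindent{\rm (ii)} $|\ell_i(S)|\le C\delta(\|S\psi\|+\|S^*\psi\|)$.

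\noindent{\rm (iii)} For any sequence of readouts with $\delta\to0$, and large $n$,
\[
\Delta_n^{1/2}\le\delta+C\max_{a,k}|\ell_{w_a}(\hat S_k)|\le C'\delta .
\]
\end{lem}
\begin{pf}
The Gram matrix of the $Y_i\psi$ is real. Hence
\[
\sum_i\|Y_i\psi\|^2=\|X'\psi+r\|_Q^2=C^H+2\sum_j\tr D_jA_j+\delta^2 .
\]
Here $A_j:=\epsilon\sum_k\E_k(J^*Y_jJ)-X_j$, and $\E_k$ takes the expectation in all samples except the $k$th. As $\tr A_j\partial_k\rho=\ell_j(\hat S_k)$, (\ref{stat}) gives (i). The relations $W+\overline W=\C^m$ and (\ref{ell}) give (ii).

For (iii), the first equality above shows that the $Y_i\psi$ are bounded. The real matrix $\beta:=(\ell_i(\hat S_k))$ has norm at most $C\max|\ell_{w_a}(\hat S_k)|\le C'\delta$. The readout $(I+\beta)^{-1}Y$ satisfies the hypothesis of (i), and its $\delta$ exceeds that of $Y$ by at most $C\|\beta\|$. Subtracting its mean makes it locally unbiased without increasing the error.
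\end{pf}

\subsection{Expansions in Fock space}\label{fock}

Let ${\mathfrak h}$ be the orthogonal complement of $\sqrt\rho$ in the matrices. The symmetric part of the $n$-fold tensor power is identified with the vectors of at most $n$ particles in the Fock space over ${\mathfrak h}$, a particle being a tensor factor in ${\mathfrak h}$ \cite{HP,LNSS}. Let $\N_0$ count these particles. For a linear map $A$ on the matrices with $\av{\sqrt\rho,A\sqrt\rho}=0$, the occupation number basis gives
\begin{equation}\label{HP}
\epsilon\sum_kA^{(k)}=a^*(A\sqrt\rho)\sqrt{1-\epsilon^2\N_0}+\sqrt{1-\epsilon^2\N_0}\;a(A^*\sqrt\rho)+\epsilon\,{\rm d}\Gamma(A),
\end{equation}
where ${\rm d}\Gamma(A)$ is the second quantization of the compression of $A$ to ${\mathfrak h}$. Our apparatus will contain finitely many oscillators in their ground states. Including them, we obtain one Fock space for all $n$, with vacuum $\psi$ and number operator $\N$.

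A sequence of vectors $\varphi$ is called $O(\eta)$ if $\|(1+\N)^k\varphi\|\le C_k\eta$ for all $k$. A sequence of operators $Z$ is called $O(\eta)$ if for every $k$ there are $k'$ and $C$ with $\|(1+\N)^kZ\varphi\|\le C\eta\|(1+\N)^{k'}\varphi\|$ for all $\varphi$. The projection onto $\N>n$ is $O(\epsilon^k)$ for all $k$, so the restriction $\N_0\le n$ does not affect such estimates.

By (\ref{HP}), $F(A)=F^\infty(A)+O(\epsilon)$, where $F^\infty(A):=a^*(A\sqrt\rho)+a(A^*\sqrt\rho)$ for $\av A=0$. The same holds for $F'$. A superscript $\infty$ will always denote this replacement. By a {\it polynomial} we mean, unless other variables are named, a fixed noncommutative polynomial in the $F(A)$ and the quadratures of the oscillators. An operator is {\it expandable} if for every $k$ it equals $\sum_{l<k}\epsilon^lP_l+O(\epsilon^k)$ with polynomials $P_l$. Its {\it leading term} is $P_0^\infty$. By (\ref{HP}), its action on $\psi$ has an asymptotic expansion in $\epsilon$ whose coefficients have finitely many particles.

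\begin{lem}\label{calc}
{\rm (i)} Let $x_j$ be the positions, or the momenta, of some oscillators, and let $U:=e^{\ii\sum x_jF(A_j)}$ with $A_j$ Hermitian. Then $U$ and $U^*$ are $O(1)$. Conjugation by $U$ preserves expandability, and acts on leading terms as conjugation by $U^\infty$. In particular $U^*F(A)U=F(A)+O(\epsilon)$ if all $\av{[A,A_j]}$ vanish. The same estimates hold for real numbers $x_j$, with constants polynomial in $x$, and for $F'$ in place of $F$.

\noindent{\rm (ii)} Let $H$ be a Hermitian polynomial and $\eta$ a positive power of $\epsilon$. Let $\Pi$ project onto at most $n$ quanta of the oscillators, and put $U_\eta[H]:=e^{\ii\eta\Pi H\Pi}$. Then $U_\eta[H]=\sum_{l<k}(\ii\eta H)^l/l!+O(\eta^k)$ for every $k$.
\end{lem}
\begin{pf}
(i) Put $A^x:=e^{-\ii\epsilon A_x}Ae^{\ii\epsilon A_x}$ and $y_j:=-\ii\partial/\partial x_j$. For fixed $x$, $U$ is a tensor power, so that
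\begin{align*}
U^*F(A)U&=F(A^x)+\epsilon^{-1}\av{A^x-A},\\
U^*y_jU&=y_j+\int_0^1\big(F(A_j^{tx})+\epsilon^{-1}\av{A_j^{tx}-A_j}\big)\,{\rm d}t .
\end{align*}
Expand $A^x$ by Taylor's formula. The remainder of order $k$ is $\epsilon^k$ times a function of $x$, all of whose derivatives are polynomially bounded uniformly in $n$. Multiplication by such a function is $O(1)$. So both operators are expandable, with the stated leading terms.

If $\pi$ is the projection onto ${\mathfrak h}$, then $U^*\N_0U=\N_0+\sum_k(\pi^x-\pi)^{(k)}$. Here $\pi^x-\pi=O(\epsilon)$ and $\av{\sqrt\rho,\pi^x\sqrt\rho}=O(\epsilon^2)$, so the sum is $O(1)$ by (\ref{HP}). Thus $U^*\N U=O(1)$. Since $\|(1+\N)^kU\varphi\|=\|(1+U^*\N U)^k\varphi\|$, we get $U=O(1)$, and likewise $U^*=O(1)$. Conjugation therefore preserves the order of remainders. The last two variants have the same proof.

(ii) We have $\Pi H\Pi=H+O(\epsilon^k)$ for all $k$. The Taylor remainder of order $k\ge1$ of the exponential maps $\varphi$ to a vector of norm at most $\eta^k\|(\Pi H\Pi)^k\varphi\|$ in the subspace $\N\le2n$. Any given power of $1+2n$ is absorbed by expanding to a higher order.
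\end{pf}

We also need a gentle measurement of $\xi$. List the $K_{uv}$, $u<v$, as $K^1,\dots,K^e$. Take finitely many real smooth functions $\vartheta_a$ on $\R$ with $\sum\vartheta_a^2=1$, each differing from a constant by a compactly supported function. For a multi-index $l$ put
\[
\Lambda_l:=\vartheta_{l_1}(F(K^1))\cdots\vartheta_{l_e}(F(K^e)),\qquad g_l(\xi):=\prod_\alpha\vartheta_{l_\alpha}(\xi^\alpha)^2 .
\]
Then $\sum\Lambda_l^*\Lambda_l=I$ and $\sum g_l=1$. Given a compact cube and an open cover of it, we can choose the $\vartheta_a$ so that each $g_l$ either vanishes on the cube or is supported in one member of the cover.

\begin{lem}\label{loc}
The operators $\Lambda_l,\Lambda_l^*$ are $O(1)$, and their commutators with every $F(A)$ are $O(\epsilon)$. For every polynomial $P$ in the $F(K^\alpha)$, $\av{\Lambda_l\psi,P\Lambda_l\psi}\to\E\, g_l(\xi)P(\xi)$.
\end{lem}
\begin{pf}
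The estimates follow from Lemma \ref{calc}(i) by Fourier inversion, because $\av{[A,K^\alpha]}=0$. On the vectors with finitely many particles, which form a core, $F(K^\alpha)\to F^\infty(K^\alpha)$. Hence bounded continuous functions of these operators converge strongly. The limits commute, and their joint law in $\psi$ is that of $\xi$. The bound $\Lambda_l\psi=O(1)$ allows the factor $P$ in the limit.
\end{pf}

\section{The order of the excess error}\label{order}

For subspaces $L',L''$, write $[L',L'']=0$ if $[X_v,X_w]=0$ for all $v\in L'$ and $w\in L''$. Every model belongs to exactly one of the types in the following theorem.

\begin{thm}\label{main}
As $n\to\infty$,
\begin{center}
\begin{tabular}{lll}
Type {\rm I}: & $[L_R,L_R]\ne0$, & $\Delta_n\sim\kappa\,n^{-1/2}$, $\kappa>0$;\\[2pt]
Type {\rm II}: & $[L_R,L_R]=0\ne[L_R,L_\rho]$, & $c\,n^{-2/3}\le\Delta_n\le Cn^{-2/3}$;\\[2pt]
Type {\rm III}: & $[L_R,L_\rho]=0\ne[L,L]$, & $c\,n^{-1}\le\Delta_n\le Cn^{-1}$;\\[2pt]
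Type {\rm IV}: & $[L,L]=0$, & $\Delta_n=O(n^{-k})$ for every $k$.
\end{tabular}
\end{center}
All four types occur.
\end{thm}

By (\ref{kappa}), $\kappa>0$ exactly in type I, so $\sqrt n\Delta_n\to\kappa$ for every model. The theorem also shows that the type and $\kappa$ do not depend on the choice of the multiplier. For a compatible model one may take $B=0$. Then $L_R=L_\rho$ and $L=\C^m$, type II is absent, and we recover the classification of \cite{ASW}.

\subsection{The lower bound}

Consider locally unbiased readouts. By Lemma \ref{excess}(i) we must bound $\delta^2$ from below. We may assume $\delta\le1$, and then all $r_i$ are bounded.

For a reference operator $S$, the number $\av{Y_{\bar v}\psi,SY_w\psi}$ is symmetric in $v,w\in\C^m$, by the spectral theorem. Substituting $Y\psi=X'\psi+r$ and using (\ref{ell}), we get
\begin{multline}\label{id}
\av{\psi,S[F(X_v),F(X_w)]\psi}\\
=\av{r_{\bar w},Sr_v}-\av{r_{\bar v},Sr_w}+\ell_v({\rm d}_wS)-\ell_w({\rm d}_vS),
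\end{multline}
where ${\rm d}_vS:=(X'_{\bar v})^*S-SX'_v$. The left side is evaluated before the isometry.

Let $u\in L_\Omega$ and $w:=Q^Tu/2$, which lies in $W\cap\C L_\Omega$ by (\ref{WL}). Taking $v=\bar w$ and $S=I$ in (\ref{id}), and using Lemma \ref{excess}(ii), we find $\|r_{\bar w}\|^2\le\|r_w\|^2+C\delta$. Thus
\begin{equation}\label{sizes}
\|r_w\|\le C\delta\quad(w\in W),\qquad\|r_u\|\le C\delta^{1/2}\quad(u\in L_\Omega).
\end{equation}

Now let $v,w\in L$ with $K:=[X_v,X_w]\ne0$. Let $A$ be a nonzero one of $K+K^*$ and $\ii(K-K^*)$, and take $S=e^{\ii F'(A)}$. The left side of (\ref{id}), divided by $\epsilon$, is
\[
\sqrt n\,\tr(\sqrt\rho K\sqrt\rho\,e^{\ii\epsilon A})\av{e^{\ii\epsilon A}}^{n-1}
\to\ii\tr(\sqrt\rho K\sqrt\rho A)\,e^{-\av{A^2}/2}.
\]
The limit is not zero, since $\tr\sqrt\rho A'\sqrt\rho A$ is a real inner product on Hermitian matrices. By Lemma \ref{calc}(i), ${\rm d}_vS$ and its adjoint are $O(1)$, and they are $O(\epsilon)$ if $v\in L_\rho$. Hence, for large $n$,
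\begin{equation}\label{unc}
c\epsilon\le\|r_{\bar w}\|\|r_v\|+\|r_{\bar v}\|\|r_w\|+
\begin{cases}C\epsilon\delta&(v,w\in L_\rho),\\ C\delta&\mbox{(in general).}\end{cases}
\end{equation}

{\it Type II.} Choose $v\in L_R$ and $w\in L_\rho$. Then (\ref{sizes}) and (\ref{unc}) give $c\epsilon\le C\delta^{3/2}+C\epsilon\delta$, so that $\delta^2\ge c'\epsilon^{4/3}$.

{\it Type III.} If $[W,W]\ne0$ or $[L_\Omega,L_\Omega]\ne0$, the same inequalities give $c\epsilon\le C\delta$, as required. Suppose both vanish. Write $u\in L_\Omega$ as $w+\bar w$ with $w\in W\cap\C L_\Omega$. Then $X_w$ is normal and commutes with $X_v$ for $v\in L^+$. So does $X_w^*$, being a polynomial in $X_w$. Hence $[L,L]=0$, which is excluded.

{\it Type I.} We may assume $\delta\to0$. Let $S_l\ge0$ be the right multiplication by $\Lambda_l^*\Lambda_l$. For an operator commuting with $\rho^{\otimes n}$, left and right multiplication agree on $\psi$. Lemma \ref{loc} therefore shows that $({\rm d}_uS_l)\psi$ and $({\rm d}_uS_l)^*\psi$ are $O(\epsilon)$ for $u\in L_\rho$. Let $b^l$ be real antisymmetric with $R+\ii b^l\ge0$. By (\ref{Rb}) and (\ref{id}),
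\begin{align*}
0&\le\sum_l\sum_{i,j}(Q+\ii b^l)_{ij}\av{r_i,S_lr_j}\\
&=\delta^2+\epsilon\sum_l\sum_{u,v}b^l_{uv}\av{\psi,S_lF(K_{uv})\psi}+O(\epsilon\delta).
\end{align*}
Thus $\liminf\delta^2/\epsilon\ge\sum_l\E\,g_l(\xi)\Tr b^l\xi$.

Now $f(\xi)=\max\{\Tr b\xi\,|\,R+\ii b\ge0\}$. Cover a large cube by open sets, on each of which one $b$ comes within a prescribed tolerance of this maximum. Choose the $g_l$ accordingly, with $b^l=0$ when $g_l$ vanishes on the cube. Enlarging the cube and reducing the tolerance gives $\liminf\sqrt n\Delta_n\ge\kappa$.

\subsection{Estimator which achieves the bound}\label{est}

We use $s$ {\it noise oscillators}, and put
\[
c_w:=a^*(\nu_w)+a(\nu_{\bar w}),\qquad Y^\infty_w:=F^\infty(X_w)+c_w .
\]
The $Y^\infty_i$ commute, and $c_w$ is an annihilation operator for $w\in L$. We also use one oscillator $(q_i,p_i)$ for each axis, with $[q_i,p_i]=\ii$. Those for the axes of $L_\rho$ are called {\it pointers}. In the construction, $j,k$ denote axes orthogonal to $L_\rho$.

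The matrices $[\rho,X_j]$ are linearly independent, so there are Hermitian $A_k$ with $\av{[X_j,A_k]}=\ii\delta_{jk}$. Put
\[
U_0:=e^{-\ii\sum p_jc_j}\,e^{-\ii\sum p_jF(X_j)}\,e^{\ii\sum q_jF(A_j)} .
\]
The first factor is a fixed Gaussian unitary, and Lemma \ref{calc}(i) applies to the others. On leading terms, the first two factors send $q_j$ to $q_j+Y_j^\infty$, and the third sends $Y_j^\infty$ to $Y_j^\infty-q_j$. Therefore
\begin{equation}\label{U0}
U_0^*q_jU_0=Y_j^\infty+O(\epsilon),\qquad U_0^*F(A)U_0=F(A)+O(\epsilon)\ \mbox{ if }[\rho,A]=0,
\end{equation}
and these operators are expandable.

For an invertible real matrix $\Gamma$ on $L_\rho$, rescale the pointers by $\hat q:=\Gamma q$ and $\hat p:=(\Gamma^T)^{-1}p$. The operators
\begin{equation}\label{Z}
Z_u:=e^{\ii F(X_{\hat p})}\hat q_ue^{-\ii F(X_{\hat p})}
=\hat q_u+\int_0^1F\big(e^{\ii t\epsilon X_{\hat p}}X_ue^{-\ii t\epsilon X_{\hat p}}\big)\,{\rm d}t
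\end{equation}
commute with each other and with the $q_j$. No shift of the mean appears, because $X_{\hat p}$ commutes with $\rho$. We take the axes of $L_\rho$ in $L_R$ or orthogonal to it, and choose $\eta$ and $\Gamma$ as follows.
\begin{itemize}
\item Type I: $\eta=\epsilon^{1/2}$ and $\Gamma=\eta\Gamma_l$, with $\Gamma_l$ independent of $n$.
\item Types II and III: $\eta=\epsilon^{1/3}$ and $\eta=\epsilon^{1/2}$, respectively. In both, $\Gamma=\eta^2$ on $L_R$ and $\Gamma=\eta$ on its orthogonal complement in $L_\rho$.
\end{itemize}
In every case $\epsilon\le\eta^2$, and Taylor's formula in (\ref{Z}) gives
\begin{equation}\label{Zexp}
Z_u=F(X_u)+\eta\zeta_u+O(\eta^2).
\end{equation}
In type I,
\[
\zeta_u=(\Gamma_lq)_u+\sum_vF(K_{uv})\big((\Gamma_l^T)^{-1}p\big)_v .
\]
For the other types, split the pointer momenta as $p'+p''$, with $p'$ in $L_R$. In type II, $\epsilon X_{\hat p}=\eta X_{p'}+\eta^2X_{p''}$, and $X_{p'}$ commutes with $X_u$ for $u\in L_R$. In type III, $\epsilon X_{\hat p}=X_{p'}+\eta X_{p''}$, and $X_{p'}$ drops out of (\ref{Z}) altogether. So $\zeta_u=0$ for $u\in L_R$ in both types. For $u\perp L_R$, $\zeta_u$ is $q_u+\sum F(K_{uv})p'_v$ in type II and $q_u+\sum F(K_{uv})p''_v$ in type III.

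Let $\zeta_u^+$ be the part of $\zeta_u$ which contains creation operators of the pointers, and put
\[
\zeta_j:=\sum_u\big(M_{ju}\zeta_u^++\overline{M_{ju}}(\zeta_u^+)^*\big).
\]
On vectors with the pointers in the ground state, $\zeta_j$ acts as $\sum M_{ju}\zeta_u$.

\begin{quote}
First, in type I only, apply the measurement with Kraus operators $\Lambda_l$, and let its outcome select $\Gamma_l$. Second, apply $U_0$. Third, apply $U_\eta[-\sum p_j\zeta_j]$. Finally, measure the $Z_u$ and the $q_j$, and make the outcome locally unbiased as in Lemma \ref{excess}(iii).
\end{quote}

The third step adds noise on purpose. By (\ref{schur}), it cancels as much of the noise of the pointers as possible in the seminorm $\|\cdot\|_Q$.

\subsection{Proof of achievability for types I, II and III}

In types II and III there is a single $l$, with $\Lambda_l=I$. By Lemma \ref{calc}(ii), the third step changes $q_j$ into $q_j+\eta\zeta_j+O(\eta^2)$. It changes $Z_u$ only by $O(\eta^2)$, because $[\zeta_j,F(X_u)]=O(\epsilon)$. Together with (\ref{U0}) and (\ref{Zexp}), this shows that the observables measured after the first step are
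\[
Y_i=F(X_i)+c_i+\eta\zeta_i+O(\eta^2)\qquad(i=1,\dots,m).
\]
The isometry is $\bigoplus_l\Lambda_l$. By Lemma \ref{loc},
\[
r_w=\eta\bigoplus_l\zeta_w\Lambda_l\psi+O(\eta^2)\qquad(w\in W).
\]
Hence (\ref{schur}) yields
\[
\delta=\eta\Big(\sum_l\sum_{u,v}R_{uv}\av{\zeta_u\Lambda_l\psi,\zeta_v\Lambda_l\psi}\Big)^{1/2}+O(\eta^2).
\]
In types II and III the sum vanishes. Lemma \ref{excess}(iii) gives $\Delta_n=O(\eta^4)$, which is $O(n^{-2/3})$ and $O(n^{-1})$, respectively.

In type I, the main term of $r_w$ has an excited pointer and is orthogonal to $\hat S_k\psi$. Thus $\ell_w(\hat S_k)=O(\eta^2)$. With $\Phi_l:=\Gamma_l\Gamma_l^T$, Lemmas \ref{excess}(iii) and \ref{loc} give
\[
\limsup\sqrt n\Delta_n\le\sum_l\E\,g_l(\xi)\,\frac12\big(\Tr R\Phi_l+\Tr\xi^TR\xi\Phi_l^{-1}\big).
\]
The terms mixing $q$ and $p$ vanish because $R$ is symmetric and $\xi$ antisymmetric.

For positive definite $R',R''$, the positive solution of $\Phi R'\Phi=R''$ gives
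\[
\tfrac12(\Tr R'\Phi+\Tr R''\Phi^{-1})=\Tr(R'^{1/2}R''R'^{1/2})^{1/2}.
\]
Let $R'$ decrease to $R$ and $R''$ to $\xi^TR\xi$. The right side tends to $f(\xi)$. So a large cube is covered by open sets, on each of which one $\Phi$ makes the last factor of the integrand at most $f(\xi)$ plus a prescribed tolerance. Take $\Phi_l=I$ when $g_l$ vanishes on the cube. Since $\xi$ has finite second moments, we obtain $\limsup\sqrt n\Delta_n\le\kappa$.

\subsection{Successive corrections and type IV}\label{corr}

Here no pointers are used. For $w\in L$, the operator $T_w^\infty:=Y_w^\infty-(X_w')^\infty$ is an annihilation operator:
\begin{equation}\label{tau}
T_w^\infty=a(\tau_w),\qquad\tau_w:=[X_{\bar w},\rho]\rho^{-1/2}\oplus\nu_{\bar w}\in{\mathfrak h}\oplus\C^s .
\end{equation}
It vanishes exactly when $w\in\C L_\rho$. Call a vector $h$ {\it real} if $\av{S^\infty\psi,h}$ is real for every Hermitian polynomial $S$ in the $F'(A)$. Call a linear map $w\mapsto h_w$ on $L$ {\it admissible} if its values have finitely many particles and $h_u$ is real for $u\in L_\Omega$.

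\begin{lem}\label{poin}
Let $h$ be admissible, with $T_v^\infty h_w=T_w^\infty h_v$ for $v,w\in L$. Then there is a Hermitian polynomial $H$ such that $h_w=\ii[Y_w^\infty,H^\infty]\psi$ for all $w\in L$ orthogonal to $L_\rho$.
\end{lem}
\begin{pf}
Let $\{\sigma_\alpha\}$ be a basis of the Hermitian matrices of mean zero. The map $w\mapsto\nu_{\bar w}$ is a bijection from $L^+$ to $\C^s$. So we can add a Hermitian quadrature of the noise oscillators to $F^\infty(\sigma_\alpha)$, and obtain $x_\alpha$ with $T_w^\infty x_\alpha\psi=0$ for all $w\in L^+$. Let $b$ denote the creation operators of all the oscillators.

The vectors $x_\alpha\psi$ and $b\psi$ form a basis of the one-particle space. Hence every vector with finitely many particles is uniquely of the form $:\!\varphi(x,b)\!:\psi$, where $\varphi$ is a commutative polynomial and the colons denote the Wick product. We identify the vector with $\varphi$. The following facts hold.
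\begin{itemize}
\item[(a)] The $T_w^\infty$, $w\in L^+$, span the derivatives in the noise variables among $b$.
\item[(b)] For $u\in L_\Omega$, $\ii T_u^\infty$ is a real directional derivative in $x$. Indeed, $\nu_u=0$, and $[T_u^\infty,x_\alpha]=[Y_u^\infty,x_\alpha]$ is imaginary.
\item[(c)] The vector $\varphi$ is real if and only if $\varphi(x,0)$ has real coefficients. Indeed, its component with no excited oscillator is $\varphi(x,0)$, evaluated at the vectors $\sigma_\alpha\sqrt\rho$. The $S^\infty\psi$ are the real polynomials in the vectors $\sqrt\rho\,\sigma_\alpha$, and the pairing of these two bases is real and nondegenerate.
\end{itemize}
The map $w\mapsto T_w^\infty$ is injective on the orthogonal complement of $L_\rho$ in $L$. By the Poincar\'e lemma for polynomials, there is a $\varphi$ with $h_w=\ii T_w^\infty\varphi$ on this complement. Write $\varphi=\varphi_0(x)+\varphi_1(x,b)$ with $\varphi_1(x,0)=0$. By (a)--(c), the imaginary part of $\varphi_0$, taken coefficientwise, is annihilated by all $T_w^\infty$. We discard it and put
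\[
H^\infty:=\ :\!\varphi_0\!:+:\!\varphi_1\!:+\,(:\!\varphi_1\!:)^* .
\]
By Wick's theorem, this is the leading term of a Hermitian polynomial $H$. Its last term annihilates $\psi$, so $H^\infty\psi=\varphi$. As $H^\infty$ commutes with $(X'_w)^\infty$, we have $[Y_w^\infty,H^\infty]\psi=[T_w^\infty,H^\infty]\psi=T_w^\infty\varphi$.
\end{pf}

Let $Y$ be an expandable readout with leading term $Y^\infty$. Suppose that $r_w=\epsilon^k\phi_w+O(\epsilon^{k+1})$ for $w\in L$, as is always true for $k=1$. Then $\phi$ is admissible by (\ref{ell}). Moreover, by Lemma \ref{calc}(ii), conjugation of $Y$ by $U_{\epsilon^k}[H]$ gives an expandable readout, with
\begin{equation}\label{shift}
\phi_w\ \mbox{ replaced by }\ \phi_w+\ii[Y_w^\infty,H^\infty]\psi .
\end{equation}

Let the model be of type IV, and suppose first that $\Omega$ is invertible. Start from $Y_j=U_0^*q_jU_0$. By (\ref{TT}), $T_vr_w=T_wr_v$ on $L$, so that $T_v^\infty\phi_w=T_w^\infty\phi_v$. Lemma \ref{poin} with $h=-\phi$, followed by (\ref{shift}), raises $k$ by one. By induction we reach $r_w=O(\epsilon^k)$ on $L$ for any prescribed $k$.

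In general, let ${\cal A}$ be the unital $*$-algebra generated by the $X_i$. For $u\in L_\Omega$, $X_u$ is central in ${\cal A}$, since it commutes with all $X_w$, $w\in L$, and hence with their adjoints. Subsection \ref{fock}, the construction of $U_0$ and the induction just given use only a faithful state on a matrix $*$-algebra and a tuple of mean zero in it. Apply them inside ${\cal A}$, with the restricted state, to the $X_v$ for an orthonormal basis of $L_\Omega^\perp$. The resulting observables commute with $Y_u:=F(X_u)$, $u\in L_\Omega$, for which $r_u=0$. The norms $\|(Y_w-F(X_w))\psi\|$ depend only on the restricted state. Thus $\delta=O(\epsilon^k)$, and Lemma \ref{excess}(iii) completes the proof for type IV.

\subsection{Examples of the four types}

Every model with $m=2$ and $\Omega\ne0$ is of type IV, because $\dim L=1$. The transverse components of a polarized qubit are an example.

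For the other types, let $e_{ab}$ be the matrix units on $\C^3$, and put
\[
\sigma_1=e_{12}+e_{21},\quad\sigma_2=e_{11}-e_{22},\quad\sigma_3=e_{13}+e_{31},\quad\sigma_4=\ii(e_{31}-e_{13}).
\]
For a constant $t\ge0$ consider, at $\theta=0$ and with $G=I$,
\[
\rho_\theta=\tfrac15\,{\rm diag}(1,1,3)+\tfrac12\big(\theta^1(\sigma_1+t\sigma_4)+\theta^2\sigma_2+\theta^3\sigma_3\big).
\]
Let $y:=\max\{0,(t-1)/(2+t^2)\}$ and $\beta:=\min\{t,1\}$. Take
\[
X=\big((1-ty)\sigma_1+y\sigma_4,\ \sigma_2,\ \sigma_3\big),\qquad B_{31}=-B_{13}=\beta,
\]
the other entries of $B$ being zero. Then $\Omega_{13}=2y/5$ and $\Omega_{12}=\Omega_{23}=0$, so $\Tr B\Omega=\|\Omega\|_1$. Further, $D_2$ and $D_3$ are multiples of $\sigma_2$ and $\sigma_3$, and
\[
5D_1=(1-ty)\sigma_1+(2y+\beta)\sigma_4=(1-ty)(\sigma_1+t\sigma_4).
\]
So $(X,B)$ is a saddle point.

For $t\le1$, $L_\rho$ is spanned by the first two axes, $R={\rm diag}(1-t^2,1)$ and $\av{K_{12}^2}=2/5$. For $t>1$, $L_\rho$ is the second axis, and $[X_2,X_1\pm\ii X_3]\ne0$. Therefore
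\[
\Delta_n\sim4\sqrt{\frac{1-t^2}{5\pi n}}\ \ (t<1),\qquad
\Delta_n\asymp n^{-2/3}\ \ (t=1),\qquad
\Delta_n\asymp n^{-1}\ \ (t>1).
\]
This completes the proof of Theorem \ref{main}.

\section{The coefficient of $1/n$}

\subsection{The lower bound}

Suppose that there is a multiplier with $W=L$, and fix it. Let $\gamma$ be the minimum of $\|\phi\|_Q^2=\sum_a\|\phi_{w_a}\|^2$ over the admissible maps $\phi$ from $L$ to the two-particle space over ${\mathfrak h}\oplus\C^s$ which satisfy
\begin{equation}\label{lsq}
a(\tau_v)\phi_w-a(\tau_w)\phi_v=-[X_v,X_w]\sqrt\rho\qquad(v,w\in L).
\end{equation}
If there is none, put $\gamma=\infty$. This is a finite dimensional least squares problem whose data are single-sample operators.

\begin{thm}\label{low}
If $W=L$, then $\liminf n\Delta_n\ge\gamma$.
\end{thm}
\begin{pf}
Take a subsequence of locally unbiased readouts along which $\delta^2/\epsilon^2$ tends to the lower limit, assumed finite. Then $\|r_w\|\le C\epsilon$ for $w\in L$. No higher moments of $Y$ are available, so we truncate. Let $\chi$ be the spectral projection of $Y$ for the ball of radius $\log n$, and put $\tilde\psi:=\chi\psi$. It commutes with all $T_w$, and $\|\psi-\tilde\psi\|\to0$ by Chebyshev's inequality.

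Let $P$ be a polynomial in the $Y_i$ and the $F'(A)$, and let $P^\infty$ be the same polynomial in the $Y_i^\infty$ and the $F'(A)^\infty$. The norm $\|P\tilde\psi\|$ is bounded by a power of $\log n$. Hence
\[
\|PT_w\tilde\psi\|^2\le\|r_w\|\,\|P^*PT_w\tilde\psi\|\to0\qquad(w\in L).
\]
We claim that
\begin{equation}\label{mom}
\av{\tilde\psi,P\tilde\psi}\to\av{\psi,P^\infty\psi}.
\end{equation}
Without factors $Y_i$, this follows from (\ref{HP}) and $\|\psi-\tilde\psi\|\to0$. Otherwise write one factor as $Y_w+Y_w^*$ with $w\in L$. Move $Y_w$ to the right end and replace it by $X'_w$. Move $Y_w^*$ to the left end and replace it by $(X'_w)^*$. This changes the left side of (\ref{mom}) by $o(1)$ and leaves the right side unchanged, so the claim follows by induction.

The vectors $P^\infty\psi$ are exactly those with finitely many particles over ${\mathfrak h}\oplus\C^s$. By a diagonal argument, (\ref{mom}) and the Riesz theorem, there are vectors $\phi_w$, linear in $w\in L$, such that along a further subsequence
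\[
\epsilon^{-1}\av{P\tilde\psi,r_w}\to\av{P^\infty\psi,\phi_w},\qquad\|\phi_w\|\le\liminf\epsilon^{-1}\|r_w\| .
\]
Apply (\ref{TT}) to $\tilde\psi$, pair with $P\tilde\psi$, and divide by $\epsilon$. In the limit, with $\varphi=P^\infty\psi$,
\[
\av{a^*(\tau_v)\varphi,\phi_w}-\av{a^*(\tau_w)\varphi,\phi_v}=-\av{\varphi,[X_v,X_w]\sqrt\rho}.
\]
Letting $\varphi$ run over the one-particle space shows that the two-particle component of $\phi$ satisfies (\ref{lsq}).

Finally, let $u\in L_\Omega$ and let $S$ be a Hermitian polynomial in the $F'(A)$. Then $\|(I-\chi)S\psi\|^2\le\|\psi-\tilde\psi\|\|S^2\psi\|\to0$. So $\av{S^\infty\psi,\phi_u}=\lim\epsilon^{-1}\ell_u(S)$, which is real. Taking Wick products of degree two for $S^\infty$, we see that the two-particle component of $\phi$ is admissible. Hence $\gamma\le\|\phi\|_Q^2\le\lim\delta^2/\epsilon^2$.
\end{pf}

\subsection{Regularity conditions}

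\begin{itemize}
\item[(B.1)] There is a multiplier with $W=L$. Equivalently, $B$ has norm less than one on $L_\Omega$.
\item[(B.2)] Either $L_\rho=0$, or the following holds. The spectrum of $\rho$ is simple, and every Hermitian $A$ with $\av{[A,X_i]}=0$ for all $i$ is the sum of a real combination of the $X_i$ and a matrix commuting with $\rho$.
\end{itemize}

Both conditions concern a single sample, and they exclude only a null set of models.

\begin{prop}
If $\rho$ has simple spectrum, {\rm (B.1)} and {\rm (B.2)} hold for Lebesgue almost every tuple $(\partial_1\rho,\dots,\partial_m\rho)$ of traceless Hermitian matrices.
\end{prop}
\begin{pf}
Pairing (\ref{stat}) with $X_k$ and using (\ref{WL}) gives
\[
D_j=\sum_k\big({\rm Re}\av{X_jX_k}+|\Omega|_{jk}\big)\partial_k\rho ,
\]
with a positive definite coefficient matrix. Outside $L_\Omega$, $B$ is determined by $X$. So the derivatives are a semialgebraic function of $X$ and of the class of $B|_{L_\Omega}$ modulo the matrices supported on $L_\rho$. The tuples $X$ of mean zero and the tuples of derivatives form spaces of the same dimension.

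The Hermitian matrices which are off-diagonal in the eigenbasis of $\rho$ form a symplectic space of dimension $d^2-d$, under $\av{[\cdot,\cdot]}/2\ii$. Let $V$ be the span of the off-diagonal parts of the $X_i$, and $V^\omega$ its symplectic complement. Fix $k=\dim L_\rho$ and $l=\dim(V\cap V^\omega)$. Then $\dim V=m-k$ and $\dim L_\Omega=k+l$.

The condition on $k$ has codimension $k\dim V^\omega$ among the tuples $X$. The condition on $l$ has further codimension $\binom l2$, because pulling back a symplectic form by an injective linear map is a submersion. The class of $B|_{L_\Omega}$ adds $\binom l2+kl$ parameters. The models with these $k,l$ therefore have codimension at least $k(\dim V^\omega-l)$. This is positive unless $k=0$ or $V^\omega\subset V$, which is (B.2).

The class of $B|_{L_\Omega}$ lies in the image of the unit ball under the quotient map. If it is an interior point, it has a representative of norm less than one, and (B.1) holds. The boundary points have one parameter fewer.
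\end{pf}

\subsection{Proof of achievability}

\begin{thm}\label{ach}
Under {\rm (B.1)} and {\rm (B.2)}, $\gamma$ is finite and
\[
nC^n_\theta(G)=C^H_\theta(G)+\frac\gamma n+o\Big(\frac1n\Big).
\]
\end{thm}
\begin{pf}
By (B.2), $[L_\rho,L_\rho]=0$. So $\gamma<\infty$ by Theorems \ref{main} and \ref{low}. Let $\phi$ attain it. It suffices to construct readouts with
\begin{equation}\label{goal}
r_w=\epsilon\phi_w+O(\epsilon^2)\qquad(w\in L).
\end{equation}
Indeed, $\hat S_k\psi$ has one particle and $\phi_w$ has two, so that $\ell_w(\hat S_k)=O(\epsilon^2)$. Lemma \ref{excess}(iii) then gives $\limsup n\Delta_n\le\gamma$.

For $j\perp L_\rho$ start from $Y_j=U_0^*q_jU_0$. If $L_\rho\ne0$, work in the eigenbasis of $\rho$, and put $\hat\rho_{ab}:=n^{-1}\sum_ke_{ab}^{(k)}=\lambda_a\delta_{ab}+\epsilon F(e_{ab})$. The Casimir operators
\[
\sum_{a_1,\dots,a_k}\hat\rho_{a_1a_2}\hat\rho_{a_2a_3}\cdots\hat\rho_{a_ka_1}=\tr\rho^k+\epsilon F(k\rho^{k-1})+O(\epsilon^2)
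\]
are Hermitian and commute with every $F(A)$. The powers of $\rho$ span the diagonal matrices. So for every real diagonal $A$ we obtain an expandable Hermitian $C(A)$, with leading term $F^\infty(A)$, which commutes with all $F(A')$. Take $Y_u=C(X_u)$ for the axes of $L_\rho$.

This readout has $r_w=\epsilon\phi_w^0+O(\epsilon^2)$ on $L$. The map $\phi^0$ is admissible, and it satisfies (\ref{lsq}) by (\ref{TT}). Thus Lemma \ref{poin} applies to $h:=\phi-\phi^0$. After conjugation by $U_\epsilon[H]$, (\ref{goal}) holds for $w\perp L_\rho$, by (\ref{shift}), and the $C(A)$ are unchanged. If $L_\rho=0$ we are done.

Let $u\in L_\rho$. The vector $h_u$ involves no oscillators other than the noise oscillators, and $T_w^\infty h_u=T_u^\infty h_w=0$ for $w\in L$. By (a)--(c), it is a real polynomial in those real combinations $x$ of the $x_\alpha$ which commute with all $Y_i^\infty$.

The $c_v$, $v\in\R^m$, exhaust the quadratures of the noise oscillators, since $\Omega$ has rank $2s$. So such an $x$ equals $Y_v^\infty+F^\infty(A)$ with $\av{[A,X_i]}=0$ for all $i$. By (B.2), $A=X_{v'}+A'$ with $A'$ diagonal. Necessarily $v'\in L_\Omega$, and hence $x=Y^\infty_{v+v'}+F^\infty(A')$.

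A Wick product of commuting Hermitian fields is a real polynomial in them. Therefore $h_u=P_u\psi$, where $P_u$ is a real polynomial in the leading terms of the $Y_j$ and the $C(A')$. These observables commute, and we measure them all. Adding to $Y_u$ the value of $\epsilon P_u$ at their outcomes establishes (\ref{goal}) for $u$ as well.
\end{pf}

\subsection{The family of all states}

Identify $\R^m$ with the traceless Hermitian matrices, with the Hilbert-Schmidt norm. Then $X_w=w-\av w$. Condition (\ref{stat}) is automatic, so we may take $B=0$ on $L_\Omega=L_\rho$. Thus (B.1) holds and $R=I$.

Let the spectrum be simple, $\lambda_1>\dots>\lambda_d$. Then (B.2) holds. The space $L^+$ has the orthonormal basis $\alpha=e_{ba}$, $a<b$, and
\[
\|\phi\|_Q^2=\sum_u\|\phi_u\|^2+2\sum_\alpha\|\phi_\alpha\|^2 .
\]
By (\ref{tau}), the $\tau_\alpha$ are orthogonal to each other and to all $\beta\sqrt\rho$ with $\beta\in L^+$. Moreover,
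\[
\omega_\alpha:=\|\tau_\alpha\|^2=\frac{(\lambda_a-\lambda_b)^2}{\lambda_b}+(\lambda_a-\lambda_b)=\omega_{ab}.
\]
Put $\omega_u:=0$. For $w$ in our bases of $L_\rho$ and $L^+$, define
\[
\phi_w:=-\sum_\alpha\frac{a^*(\tau_\alpha)\,[\alpha,w]\sqrt\rho}{\omega_\alpha+\omega_w}.
\]
Substitution verifies (\ref{lsq}). The vector $\phi_u$ is real, since its part without noise is a real combination of the symmetric products of $e_{ab}\sqrt\rho$ and $e_{ba}\sqrt\rho$. If $h$ solves the homogeneous equation, then $a(\tau_\alpha)h_u=0$ and $a(\tau_\alpha)h_\beta$ is symmetric in $\alpha,\beta$. So $h$ is orthogonal to $\phi$, and $\phi$ is the minimizer.

For $a<b<c$ we have $\sum_u\|[e_{ba},u]\sqrt\rho\|^2=2\lambda_a$ and $\|[e_{cb},e_{ba}]\sqrt\rho\|^2=\lambda_a$. All other pairs of basis vectors commute. This proves (\ref{tomo}). For a qubit with Bloch vector of length $\mu\in(0,1)$ it reads
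\[
nC^n_\theta=\frac{3+2\mu-\mu^2}2+\frac{1-\mu}{\mu\,n}+o\Big(\frac1n\Big).
\]

If the spectrum is degenerate, the model is of type I. On the eigenspace of each eigenvalue $\lambda$ take an independent Hermitian matrix $g^\lambda$ with density proportional to $e^{-\tr g^2/2}$, and let $g^\lambda_a$ be its eigenvalues. With $g:=\bigoplus_\lambda\sqrt\lambda\,g^\lambda$ we can realize $\xi$ as $\xi_{uv}=\tr([g,u]v)/2\ii$. Hence
\[
\lim_{n\to\infty}\sqrt n\,\Delta_n=\sum_\lambda\sqrt\lambda\ \E\sum_{a<b}|g^\lambda_a-g^\lambda_b| .
\]
The leading term of $\Delta_n$ for tomography is thereby known at every state of full rank.

\begin{thebibliography}{99}
\bibitem{HM} M. Hayashi and K. Matsumoto, Statistical model with measurement degree of freedom and quantum physics, Surikaiseki Kenkyusho Kokyuroku 1055 (1998); English translation, arXiv:quant-ph/0308150.
\bibitem{Nag} H. Nagaoka, On the parameter estimation problem for quantum statistical models (1989), reprinted in {\it Asymptotic Theory of Quantum Statistical Inference}, ed.\ M. Hayashi, World Scientific (2005).
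\bibitem{Hol} A. S. Holevo, {\it Probabilistic and Statistical Aspects of Quantum Theory}, North-Holland (1982).
\bibitem{HM08} M. Hayashi and K. Matsumoto, Asymptotic performance of optimal state estimation in qubit system, J. Math. Phys. 49, 102101 (2008).
\bibitem{KG} J. Kahn and M. Gu\c t\u a, Local asymptotic normality for finite dimensional quantum systems, Commun. Math. Phys. 289, 597 (2009).
\bibitem{YFG} K. Yamagata, A. Fujiwara and R. D. Gill, Quantum local asymptotic normality based on a new quantum likelihood ratio, Ann. Statist. 41, 2197 (2013).
\bibitem{YCH} Y. Yang, G. Chiribella and M. Hayashi, Attaining the ultimate precision limit in quantum state estimation, Commun. Math. Phys. 368, 223 (2019).
\bibitem{HO} M. Hayashi and Y. Ouyang, Tight Cram\'er-Rao type bounds for multiparameter quantum metrology through conic programming, Quantum 7, 1094 (2023).
\bibitem{ZH} J. Zhang and M. Hayashi, Schur-Weyl reduction of finite-copy precision bounds for multiparameter quantum estimation, arXiv:2610.38299.
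\bibitem{CSLA} L. O. Conlon, J. Suzuki, P. K. Lam and S. M. Assad, The gap persistence theorem for quantum multiparameter estimation, arXiv:2208.07386.
\bibitem{Li} C. Li, Closing a single-copy gap to the Holevo bound with two-copy measurements, arXiv:2609.36874.
\bibitem{ASW} T. Aziz, A. Smerzi and D. Wang, Collective measurement size in multiparameter quantum sensing, arXiv:2612.43993.
\bibitem{Chen} H. Chen, Thermodynamic precision limits in non-Abelian quantum transport, arXiv:2612.37153 (cited here as described in \cite{ASW}).
\bibitem{AK} E. Arthurs and J. L. Kelly, On the simultaneous measurement of a pair of conjugate observables, Bell Syst. Tech. J. 44, 725 (1965).
\bibitem{Ts} M. Tsang, Approaching the ultimate limit of quantum multiparameter estimation by many-body physics, arXiv:2603.17955.
\bibitem{Oz} M. Ozawa, Measurement breaking the standard quantum limit for free-mass position, Phys. Rev. Lett. 60, 385 (1988).
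\bibitem{HP} T. Holstein and H. Primakoff, Field dependence of the intrinsic domain magnetization of a ferromagnet, Phys. Rev. 58, 1098 (1940).
\bibitem{LNSS} M. Lewin, P. T. Nam, S. Serfaty and J. P. Solovej, Bogoliubov spectrum of interacting Bose gases, Comm. Pure Appl. Math. 68, 413 (2015).
\end{thebibliography}

\end{document}
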